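\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\mc}{\operatorname{mc}}
\newcommand{\pk}{\operatorname{pk}}
\newcommand{\hs}{\operatorname{hs}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}
\title{Cryptographic Hardness of Co-training and Domain Adaptation for Multi-view Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cryptographic Hardness of Multi-view Domain Adaptation}
\institute{}
\maketitle

\begin{abstract}
When each view determines the label and the views are weakly dependent within each class, unlabeled target data identify the target classifier up to sign. We prove that, under the Learning With Errors (LWE) assumption, no efficient algorithm can exploit this in general, even for noiseless halfspaces with a margin. First, under polynomial LWE, co-training is hard although the views are independent given the label on all but a vanishing fraction of the examples. The centering hypothesis in the algorithm of Blum and Mansour therefore cannot be removed. Second, under subexponential LWE, we give balanced targets whose views have arbitrarily small conditional maximal correlation, and on which no efficient learner improves on the source classifier. Both results hold for all polynomial-time learners, with no restriction on their output. They give a negative answer to the question of Blum and Balcan on efficient co-training of linear separators.
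\end{abstract}

\section{Introduction}
In unsupervised domain adaptation, a learner has labels from a source distribution and must predict on a target distribution that it sees without labels. The usual guarantees contain a term that depends on the missing labels. One reason to keep the views of the data separate is the hope that they can supervise each other on the target, as in co-training \cite{BM98}, and so control this term.

Hennequin, Benabdeslem and Elghazel \cite{HBE24} gave PAC-Bayesian bounds for multi-view domain adaptation, and named an algorithm for linear classifiers as their next goal. The underlying algorithmic question is older. Halfspaces can be co-trained efficiently when the views are exactly independent given the label \cite{BB10}. Blum and Balcan \cite{BB07} asked whether efficient co-training is possible without this hypothesis. Blum and Mansour \cite{BM17} relaxed it to weak dependence, for homogeneous halfspaces with a margin and data centered at the origin. Expansion conditions \cite{BBY04,CGLL21} suffice statistically, but no efficient algorithm for general halfspaces is known under them.

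\subsubsection{Contribution.}
We show that neither weak dependence nor expansion is enough. Both remove the unobservable term from the adaptation bound (Proposition~\ref{prop:stat}). Yet under LWE, adaptation is intractable with weak dependence parameter $1-o(1)$ and any fixed number of views (Theorem~\ref{thm:one}). It is also intractable with balanced classes and almost perfect expansion, where one cannot gain any constant in risk over the source classifier (Theorem~\ref{thm:two}). To our knowledge, these are the first hardness results for co-training halfspaces that cover all efficient learners.

The difficulty is that the labels are noiseless and the views must agree exactly. A reduction that knew all the labels of its examples could break LWE by linear programming. It must therefore produce views that agree on a label it does not know, and that share almost nothing else. We obtain such views from a hidden lattice in which each view encodes a test on the other.

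\section{Related Works}
\subsection{Notation and Assumptions}
An example has views $x^1,\dots,x^V\in\R^d$ and a label $y\in\{-1,+1\}$. The source distribution is $Q$, the target is $P$, and $\mathcal R_P(h)=P(h(x)\ne y)$. An \emph{instance with margin $\gamma$} is a pair $(Q,P)$ for which there are unit vectors $w_v$ with
\[
y\langle w_v,x^v\rangle\ge\gamma\|x^v\|>0\qquad(v=1,\dots,V)
\]
almost surely under both $Q$ and $P$. In our instances the first coordinate of each view is a sign that equals $y$ on the source. We call it the \emph{source voter}.

An \emph{efficient learner} draws labeled source examples and unlabeled target examples, runs in time $\poly(d)$, and outputs a function of all the views that can be evaluated in time $\poly(d)$.

Let $P_y$ be the joint law of the target views in class $y$, with marginals $P_y^v$.

\begin{definition}
The target is \emph{$\kappa$-weakly dependent} if $P_y\ge\kappa\bigotimes_vP_y^v$, as measures, for both $y$. For two views, the \emph{maximal correlation} $\mc(P_y)$ is the supremum of the correlation of $f(x^1)$ and $f'(x^2)$ under $P_y$, over square-integrable $f,f'$.
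\end{definition}

Independence given the label corresponds to $\kappa=1$, and to $\mc=0$. Weak dependence gives $\mc(P_y)\le1-\kappa$.

In the LWE problem with binary secret, $s$ is uniform on $\{\pm1\}^n$. An oracle returns independent pairs $(\mathbf a,\mathsf b)$ with $\mathbf a$ uniform on $\Z_q^n$. One must decide whether $\mathsf b=\langle\mathbf a,s\rangle/q+\mathsf e\bmod1$ with $\mathsf e\sim\mathcal N(0,\nu^2)$, or $\mathsf b$ is uniform and independent of $\mathbf a$. We say that LWE is \emph{hard in time $T$} if, for every constant $C$, there are $q=\poly(n)$ and $2n/q\le\nu\le n^{-C}$ for which all algorithms running in time $T$ have advantage $o(1)$. We use two assumptions.
\begin{itemize}
\item \emph{Polynomial LWE:} LWE is hard in polynomial time.
\item \emph{Subexponential LWE:} LWE is hard in time $2^{n^{c_0}}$ for some $c_0>1/2$.
\end{itemize}
Binary secrets are as hard as the uniform secrets of \cite{Reg09}, up to a logarithmic factor in the dimension and a polynomial factor in the noise \cite{BLPRS13,Mic18}. As usual, we describe reductions in exact real arithmetic; $\poly(n)$ bits of precision suffice.

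\subsection{PAC-Bayesian Bounds for Multi-view Domain Adaptation}
Building on \cite{GHLM13,GMGA17}, the authors of \cite{HBE24} bound the risk of the multi-view Gibbs classifier by
\begin{equation}\label{eq:hbe}
\mathcal R_P(G^{\rm MV}_\rho)\le\mathcal R_Q(G^{\rm MV}_\rho)+\tfrac12\,dis^{\rm MV}_\rho(Q_{\mathcal X},P_{\mathcal X})+\lambda_\rho .
\end{equation}
The second term compares disagreements on the two domains. The third compares joint errors and needs target labels. For a single domain, algorithms that minimize multi-view bounds are developed in \cite{HZ24}. On every instance in our sense, the voters $w_v$ make all three terms of \eqref{eq:hbe} vanish, so the only issue is to find a good posterior.

\subsection{Analysis of Co-training}
Agreement between conditionally independent views bounds the risk \cite{DLM01}. Balcan, Blum and Yang \cite{BBY04} replaced independence by expansion. Their algorithm needs a base learner that works from positive examples only, which is unavailable for general halfspaces. Related conditions support analyses of domain adaptation \cite{CGLL21} and contrastive learning \cite{HWGM21}, which study minimizers of nonconvex objectives. On the negative side, finding a consistent separator for co-training data is NP-hard (Flaxman, as reported in \cite{BB07}). That result concerns proper learning and allows arbitrarily dependent views.

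\subsection{Hardness of Learning Noisy Halfspaces}
Halfspaces with noisy labels are hard for statistical query algorithms \cite{DK22,NT22} and under LWE \cite{DKMR22,Tie23}. From these works we take the idea of hiding a periodic pattern in a Gaussian and lifting it to monomials. Our sampler adapts the reductions of \cite{BRST21,GVV22} for continuous LWE to several hidden dimensions. Pairing examples with equal noisy labels does not prove our theorems, because the true labels of the two views then differ with non-negligible probability.

\section{Analysis of Unsupervised Multi-view Domain Adaptation}
We first check that the problem is statistically easy, and then state the two hardness results.

\subsection{A Bound without the Joint Error Term}
The following is a PAC-Bayesian form of the agreement arguments of \cite{DLM01,BBY04}. Write $\mathrm{kl}^{-1}(a,t)=\max\{p:\mathrm{kl}(a\|p)\le t\}$.

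\begin{proposition}\label{prop:stat}
Let $V=2$ and $\mc(P_y)\le\theta<1$ for both $y$. For a voter $h_v$ on view $v$, let $\Delta(h_v)$ be the minimum of $P(h_v\neq f)$ over $f\in\{y,-y,+1,-1\}$. Then
\begin{equation}\label{eq:agree}
\Delta(h_1)+\Delta(h_2)\le\frac{2\,P(h_1\ne h_2)}{1-\theta}.
\end{equation}
Fix priors $\mathcal P_v$. With probability $1-\delta_0$ over $m\ge8$ unlabeled target examples, all posteriors $\mathcal Q_v$ supported on voters with error at most $1/2$ on each target class satisfy
\[
\frac12\sum_v\mathcal R_P(G_{\mathcal Q_v})\le\frac1{1-\theta}\,\mathrm{kl}^{-1}\Big(\hat d,\ \frac{\sum_vD_{\rm KL}(\mathcal Q_v\|\mathcal P_v)+\ln(2\sqrt m/\delta_0)}m\Big),
\]
where $\hat d$ is the empirical disagreement averaged over $\mathcal Q_1\otimes\mathcal Q_2$.
\end{proposition}
\begin{proof}
Let $e_v$ be the error of $h_v$ on class $y$. Lemma~\ref{lem:mc}(a) gives $P_y(h_1\ne h_2)\ge(1-\theta)\sum_ve_v(1-e_v)$. Use $e(1-e)\ge\frac12\min(e,1-e)$ and average over $y$ to get \eqref{eq:agree}. For the voters in the second claim, $\Delta=\mathcal R_P$. Apply the PAC-Bayes-kl inequality \cite{Mau04} to the disagreement loss.\qed
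\end{proof}

Suppose both classes have probability at least $p$, and let $\epsilon\le p/4$. Take $\widetilde O(d/((1-\theta)\epsilon))$ unlabeled target examples. Choose halfspaces that agree on all of them and predict each label with frequency at least $p/2$. By \eqref{eq:agree} and the VC bound, they are within $\epsilon$ of $y$ or of $-y$. A source voter that is positively correlated with the target label then fixes the sign.

\subsection{Hardness under Weak Dependence}
\begin{theorem}\label{thm:one}
Assume polynomial LWE. Fix $V\ge2$, $c\in(0,1)$ and $\eta\in(0,1/2]$. Along a sequence $d\to\infty$, there are finite families of instances with $V$ views and margin at least $d^{-c}$ such that:
\begin{enumerate}
\item the negative target class has probability $p$, with $d^{-c}\le p=o(1)$;
\item the target is $\kappa$-weakly dependent with $\kappa\ge1-p^{1-c}$;
\item each source voter has error $\eta+o(1)$ on each target class.
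\end{enumerate}
On a random member of the family, the output $h$ of any efficient learner satisfies $\mathcal R_P(h)\ge(1-o(1))\,p$ with probability $1-o(1)$.
\end{theorem}
\begin{proof}
The views hide the coordinates of a point in a lattice, chosen so that one coordinate vanishes only if all do. The negative class is the origin. Details are in Appendix~\ref{app:one}.\qed
\end{proof}

Taking $\epsilon=p/2$ gives the following.

\begin{corollary}
Assume polynomial LWE and fix $\kappa<1$. No algorithm co-trains halfspaces of margin $\gamma$ to error $\epsilon$ in time $\poly(d,1/\gamma,1/\epsilon)$ on all $\kappa$-weakly dependent distributions.
\end{corollary}

Polynomial time is possible for $\kappa=1$ \cite{BB10} and for centered data \cite{BM17}. So the first result does not extend to any fixed $\kappa<1$, and the second does not extend to uncentered data.

\subsection{Hardness under Expansion with Balanced Classes}
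Theorem~\ref{thm:one} concerns small errors on a rare class. The next result rules out any constant gain from adaptation.

\begin{theorem}\label{thm:two}
Assume subexponential LWE. Fix $\theta,c\in(0,1)$, $\eta\in(0,1/2]$, and an efficient learner that may also use $\poly(\log d)$ labeled target examples. Along a sequence $d\to\infty$, there are finite families of two-view instances with margin at least $d^{-c}$ such that:
\begin{enumerate}
\item each target class has probability $1/2+o(1)$;
\item for both $y$, $\mc(P_y)\le\theta$, and $P_y$ dominates $1-\theta$ times a product probability measure;
\item the target is $d^{-c}$-weakly dependent;
\item each source voter has target risk $\eta+o(1)$.
\end{enumerate}
On a random member of the family, the output $h$ of the learner satisfies $\mathcal R_P(h)\ge\eta-o(1)$ with probability $1-o(1)$.
\end{theorem}
\begin{proof}
Each view hides a vector in $\R^b$ close to an integer point. The label is negative when both integer points lie in a simplex. Each view carries the values of the $b+1$ facet inequalities of the other view, masked so that little more than their signs is revealed. The fractional parts of the coordinates carry $b$ of these values, and a congruence on the integer point carries the last one. All these relations are linear, so together they define a lattice coset. Details are in Appendix~\ref{app:two}.\qed
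\end{proof}

With $\eta=0.01$, the source voter is already $99\%$ accurate on the target and a perfect halfspace exists, yet no efficient learner reaches $99.1\%$. With $\eta=1/2$, no efficient learner beats random guessing, although unlabeled data and one labeled example suffice statistically.

\section{Discussions and Conclusion}
Weakly dependent views remove the unobservable term of \eqref{eq:hbe}, but under LWE they do not make adaptation tractable. A provable algorithm for linear classifiers must use further structure, such as exact independence \cite{BB10} or centering \cite{BM17}. The targets of Theorem~\ref{thm:two} are symmetric in the two views. They are therefore also positive-pair distributions in the sense of \cite{HWGM21}, with two linearly separable components, each an almost perfect expander, that cannot be found efficiently.

Theorem~\ref{thm:one} has $\kappa$ close to $1$ and a rare class, while Theorem~\ref{thm:two} has balanced classes and $\kappa=d^{-c}$. We do not prove hardness under LWE when $\kappa$ and both class probabilities are simultaneously bounded below by constants.

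\appendix
\section{Mathematical Tools}
Asymptotics are in the LWE dimension $n$, and all lattices have constant dimension. We put $R=n^2$. Each construction chooses a width $\sigma\in[\sqrt n,n]$ and a step $\delta$, with $1/\delta$ a constant integer power of $n$. Let $g(z)=\exp(-\|z\|^2/2\sigma^2)$. For an integer vector $i$, put $\pk(i)=\sum_l i_l(5R)^{l-1}$. This is nonzero when $0<\|i\|_\infty\le2R$.

\begin{lemma}\label{lem:mc}
Let $\mc(Y;Y')$ be the maximal correlation of two random variables.
\begin{enumerate}
\item[(a)] $1-\mc(Y;Y')=\inf_{f,f'}\E(f(Y)-f'(Y'))^2/(\Var f(Y)+\Var f'(Y'))$. Hence multiplying the joint law by a density that is uniformly $1+o(1)$ changes $\mc$ by $o(1)$.
\item[(b)] If $\Pr(Y'\in\cdot\mid Y)\ge(1-\epsilon)w$ for a fixed probability $w$, then $\mc(Y;Y')\le\sqrt\epsilon$.
\item[(c)] If the pairs $(Y_1,Y_1')$ and $(Y_2,Y_2')$ are independent, then $\mc(Y_1,Y_2;Y_1',Y_2')=\max_l\mc(Y_l;Y_l')$.
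\item[(d)] Passing the variables through independent channels does not increase $\mc$. It preserves weak dependence and domination of a product measure.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), expand the square; for the perturbation use $\Var f=\min_t\E(f-t)^2$. For (b), write the conditional law as $(1-\epsilon)w+\epsilon W_Y$. Then $\Var\E[f(Y')\mid Y]\le\epsilon^2\,\E\int f^2dW_Y\le\epsilon\,\E f(Y')^2$. Part (c) is from \cite{Wit75}. Part (d) follows by conditioning.\qed
\end{proof}

\begin{lemma}\label{lem:poisson}
Let a lattice $\Lambda\subset\R^m$ contain $m$ independent vectors of length at most $B_0$, and let $\tau\ge B_0$. Uniformly in $\mathbf c$,
\[
\sum_{z\in\Lambda+\mathbf c}e^{-\|z\|^2/2\tau^2}=\big(1+O(e^{-\tau^2/B_0^2})\big)\frac{(2\pi\tau^2)^{m/2}}{\det\Lambda}.
\]
\end{lemma}
\begin{proof}
A dual vector is determined by the vector $i\in\Z^m$ of its inner products with the given vectors, and has length at least $\|i\|_\infty/B_0$. Apply Poisson summation.\qed
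\end{proof}

Call a coset $\Lambda+\mathbf c\subset\delta\Z^m$ \emph{fine} if $\Lambda$ contains $m$ independent vectors of length at most $\sigma/(\sqrt n\ln n)$. To \emph{draw from it} means to choose one of its points with $\|z\|_\infty\le R+\frac12$, with probability proportional to $g(z)$. There are $\poly(n)$ such points. The truncation removes a fraction $O(e^{-n})$ of the Gaussian weight, since the coset has a point of norm $o(\sigma)$ and $R/\sigma\ge n$.

Let $\beta=\delta/n^2$. The channel $K_s$ maps $z\in\R^m$ to the matrix $X\in\R^{m\times n}$ with rows
\[
X_l=(z_l+\zeta_l)\,s/n+G_l .
\]
Here $\zeta_l\sim\mathcal N(0,\beta^2)$ is conditioned on $|\zeta_l|\le\delta/n$. The vector $G_l$ is a centered Gaussian on $s^\perp$, with variance $(\sigma^2+\beta^2)/n$ in each direction, conditioned on $\|G_l\|\le n^2$. All these variables are independent, and the conditioning costs $O(e^{-n})$ in total variation. Note that $\|Xs-z\|_\infty\le\delta/n$.

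\begin{lemma}[Planting a lattice]\label{lem:plant}
For a small enough inverse polynomial $\nu$, there is a polynomial-time sampler that takes a fine coset and uses the LWE oracle. Up to total variation $\poly(n)2^{-n}$, its output is:
\begin{itemize}
\item $K_s(z)$ with $z$ drawn from the coset, if the oracle has secret $s$;
\item a matrix with independent $\mathcal N(0,(\sigma^2+\beta^2)/n)$ entries, if the oracle is uniform.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\sigma_0=\sigma^2/\sqrt{\sigma^2+\beta^2}$ and $\beta_0=\beta\sigma_0/\sigma$, so that $\sigma_0^2+\beta_0^2=\sigma^2$. Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau^2I_m)$. Suppose first that the oracle has secret $s$.

\emph{Step 1.} Replace $\mathbf a$ by $\mathbf a'=\mathbf a/q+\mathbf w\bmod1$, with $\mathbf w\sim\mathcal N(0,\nu^2I/n)$. Then $\mathsf b=\langle\mathbf a',s\rangle+\mathsf e'\bmod1$, where $\mathsf e'=\mathsf e-\langle\mathbf w,s\rangle\sim\mathcal N(0,2\nu^2)$. Given $\mathsf e'$, the vector $q\mathbf w$ is Gaussian with covariance at least $q^2\nu^2I/(2n)\succeq2nI$. So, up to total variation $2^{-n}$, $\mathbf a'$ is uniform on the torus and independent of $\mathsf e'$.

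\emph{Step 2.} Choose a basis $\mathbf B$ of $\Lambda$ with polynomially bounded entries, for instance its Hermite normal form. Stack $m$ samples and multiply by $\mathbf B$. We get a matrix $\mathbf A$ whose $n$ columns are independent and uniform on $\R^m/\Lambda$, together with $\mathbf As$ plus Gaussian noise of covariance $2\nu^2\mathbf B\mathbf B^\top$. As $\nu$ is small, we may add independent noise to obtain $\mathbf b=\mathbf As+\mathcal N(0,\beta_0^2I/2)\bmod\Lambda$.

\emph{Step 3.} Let $\tau=\sigma_0/\sqrt n$, and let $f$ be the density of $\mathcal N(0,\tau^2I)\bmod\Lambda$ relative to the uniform law. Lemma~\ref{lem:poisson} gives $|f-1|\le1/n$. Accept with probability $e^{-1}\prod_jf(\mathbf A_j)$, where $\mathbf A_j$ are the columns. Lift each column to a point of its coset with probability proportional to $\varphi_\tau$; in constant dimension this is done by enumeration. The lifted matrix $X$ has independent $\mathcal N(0,\tau^2)$ entries, and $\mathbf b=Xs+\mathcal N(0,\beta_0^2I/2)\bmod\Lambda$.

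\emph{Step 4.} Accept with probability proportional to $\sum_{z\in\Lambda+\mathbf c}\varphi_{\beta_0/\sqrt2}(\mathbf b-z)$. This function is at most $\poly(n)$ and has mean $1/\det\Lambda$ on the torus, and $\mathbf b$ is nearly uniform. So the acceptance probability is at least $1/\poly(n)$. The components of the rows orthogonal to $s$ are unaffected. The vector $t=Xs$ now has density proportional to
\[
\varphi_{\sigma_0}(t)\sum_z\varphi_{\beta_0}(t-z)=\sum_z\varphi_\sigma(z)\,\varphi_{\beta_0\sigma_0/\sigma}\big(t-(\sigma_0/\sigma)^2z\big).
\]
Output $(\sigma/\sigma_0)^2X$. Apart from the truncations, this has the required law. After a rejection we restart, at most $\poly(n)$ times.

If the oracle is uniform, $\mathbf b$ is independent of $X$, and Step 4 does not change the law of $X$.\qed
\end{proof}

\subsubsection{Building an instance.}
The \emph{state} of a view is a pair $(u,z)$, with a public tag $u\in\{0,\dots,M-1\}$ and a hidden vector $z\in\delta\Z^b$. A law on $V$-tuples of states is \emph{plantable} if it arises by choosing the tags and a fine coset in $\R^{Vb}$ in time $\poly(n)$, and then drawing from the coset. We require the tuple of tags to be within $O(2^{-n})$ of uniform.

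Let $N$ be a law on $V$-tuples of states, $D$ a law on single states, and $\alpha\in(0,1)$. For each secret $s$, define a target as follows.
\begin{itemize}
\item With probability $\alpha$, put $\tilde y=-1$ and draw the states from $N$. Otherwise put $\tilde y=+1$ and draw them from $D^{\otimes V}$.
\item Obtain \emph{hints} $\xi_v$ by flipping $\tilde y$ independently with probability $\eta$. Draw $X^v=K_s(z^v)$ independently.
\item Let $x^v$ consist of $\xi_v$, a zero, and all monomials up to a given degree in $u^v/M$ and the entries of $X^v$. Pad with zeros to dimension $d$.
\end{itemize}
The true label $y$ will be a function of the state of any one view, and it may differ from $\tilde y$. By Lemma~\ref{lem:mc}(d), it suffices to check the dependence conditions on states and hints. We write $\tilde N$ and $\tilde D$ for $N$ and $D$ with their hints attached.

In the source, $y$ is uniform and $x^v=(y,y,0,\dots,0)$. Suppose a polynomial $F$ of the given degree satisfies $yF\ge F_0>0$ on every target view. Identify $F$ with its coefficient vector. Then $(0,\|F\|,F)$ separates both domains, with margin at least
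\begin{equation}\label{eq:margin}
\min\big\{1,\ F_0/(\|F\|\sup\|x^v\|)\big\}/\sqrt2 .
\end{equation}

For a classifier $h$ and fixed hints $\xi$, let $q_N(\xi)$ and $q_D(\xi)$ be the probabilities that $h=-1$ when the states are drawn from $N$ and from $D^{\otimes V}$.

\begin{lemma}\label{lem:ind}
Let a learner and its output run in time $T\le2^{n^{0.9}}$, and let LWE be hard in time $T\poly(n)$. Let $N$ and $D^{\otimes V}$ be within total variation $n^{-\omega(1)}/T$ of plantable laws. Fix an inverse polynomial $\epsilon_n$. Then, with probability $1-o(1)$ over $s$ and the run of the learner,
\[
\max_\xi|q_N(\xi)-q_D(\xi)|\le\epsilon_n .
\]
This holds even if the learner sees $\tilde y$ with every target example.
\end{lemma}
\begin{proof}
Simulate the learner with Lemma~\ref{lem:plant}. Estimate each $q_N(\xi)$ and $q_D(\xi)$ to within $\epsilon_n/10$ from $\poly(n)$ further simulated examples. Accept if some pair of estimates differs by more than $\epsilon_n/2$. The total simulation error is $o(1)$. With a uniform oracle, the tags and matrices have the same law in both components up to this error, so we accept with probability $o(1)$. With secret $s$, we accept whenever the conclusion fails, except with probability $o(1)$. The claim follows from the hardness of LWE.\qed
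\end{proof}

\section{Detailed Proof of Theorem \ref{thm:one}}\label{app:one}
Take $b=1$, $M=1$ and $\sigma=n$. Choose $\delta$ with $\delta|\pk(i)|\le\|i\|_\infty/n^3$ for all $i\in\Z^V$. Label a state $-1$ if $z=0$, and $+1$ otherwise.

\subsubsection{The two components.}
Let $N$ draw from the fine lattice
\[
\{\,i+\delta\pk(i)\,(1,\dots,1):i\in\Z^V\}.
\]
The truncation keeps the points with $\|i\|_\infty\le R$. For these, $\delta|\pk(i)|<1$, so a coordinate can vanish only if $\pk(i)=0$, that is, only if $i=0$. Thus all views have the same label.

To define $D$, choose $z_0$ uniformly among the nonzero points of $\delta\Z$ with $|z_0|\le R+\frac12$. Draw from $z_0+\Z$ if $z_0\notin\Z$, and from $z_0+(1+\delta)\Z$ otherwise. Since $\delta R<1$, the coset avoids $0$ in both cases. Both $N$ and $D^{\otimes V}$ are plantable.

\subsubsection{Dependence.}
Every positive state in the truncation range has $D(z)\ge g(z)/\poly(n)$. Each marginal of $N$ is at most $\poly(n)g(z)$, and $N(0)\ge1/\poly(n)$. So there is $A=\poly(n)$, independent of $\alpha$, such that $N(0)\ge1/A$ and each marginal of $\tilde N$ is at most $A\tilde D$ on positive states. We have $\alpha/A\le p=\alpha N(0)\le\alpha$.

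In the negative class the states are constant, so the views are independent. In the positive class,
\[
P_+\ge(1-\alpha)\tilde D^{\otimes V},\qquad P_+^v\le\frac{1+\alpha A}{1-\alpha}\,\tilde D .
\]
Hence $\kappa\ge(1-\alpha)^{V+1}(1+\alpha A)^{-V}\ge1-3VA^2p$. Take $\alpha=n^{-C}$, with $C$ so large that $3VA^2\le\alpha^{-c}$. Then $\kappa\ge1-p^{1-c}$. The source voters have error $\eta+O(\alpha)$ on each class.

\subsubsection{Margin.}
The quadratic polynomial $F=\langle X^v,s\rangle^2-\delta^2/4$ satisfies $yF\ge\delta^2/8$. By \eqref{eq:margin}, the margin is at least $1/\poly(n)$. Taking for $d$ a large enough power of $n$ makes both the margin and $p$ at least $d^{-c}$.

\subsubsection{Hardness.}
Apply Lemma~\ref{lem:ind} with $\epsilon_n=1/(nA)$, and put $\bar q=\max_\xi q_D(\xi)$. Since $\alpha\le(1-\alpha)\eta^V$ for large $n$,
\begin{align*}
p-\mathcal R_P(h)&=P(h=-1,y=-1)-P(h=-1,y=+1)\\
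&\le\alpha(\bar q+\epsilon_n)-(1-\alpha)\eta^V\bar q\le p/n .
\end{align*}
This proves the theorem.\qed

\section{Detailed Proof of Theorem \ref{thm:two}}\label{app:two}
Choose $a\in(0,1/10)$ such that LWE is hard in time $2^{n^{1/2+4a}}$. Put
\[
B=\lceil n^a\rceil,\quad\sigma=B\sqrt n\ln^2n,\quad k=\lceil n^{1/2+2a}\rceil,\quad d=\lceil\exp(n^{1/2+3a})\rceil .
\]
Fix $C$ such that the learner and its output run in time $d^{C-1}$.

\subsection{Masking an Integer while Keeping Its Sign}
The next lemma gives an affine randomized encoding of the sign, in the spirit of \cite{IK00}.

\begin{lemma}\label{lem:mask}
For constants $\epsilon,c'\in(0,1)$, there are $E=\poly(n)$, a random pair of integers $(\mu,r)$ in $[0,E]$, a probability $w$, and a channel $W(\cdot\mid\ell)$ defined for odd $|\ell|\le n^3$, such that:
\begin{enumerate}
\item[(a)] the law of $\mu\ell+r$ is within $d^{-C}$ of $W(\cdot\mid\ell)$ in total variation, and both are supported on $\operatorname{sign}(\ell)\{1,\dots,E\}$;
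\item[(b)] $W(\cdot\mid\ell)\ge(1-\epsilon)w$ for all $\ell>0$;
\item[(c)] $W(\cdot\mid\ell')\ge d^{-c'}W(\cdot\mid\ell)$ for all $\ell,\ell'>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $U=n^4$, $L=\lceil2/\epsilon\rceil$, $H=\lceil2C/c'\rceil$, $\omega=d^{-c'/2}$ and $E=U^{2H+L+3}$. Draw a level $h\in\{0,\dots,H\}$ with probability proportional to $\omega^h$. Draw an integer
\[
\mu\in I_h=[U^{H+2-h},\,U^{H+2+L+h}]
\]
with probability proportional to $1/\mu$, and draw $r$ uniformly from $\{0,\dots,U-1\}$. Let $W_h(\cdot\mid\ell)$ be the law of $\mu\ell+r$ at level $h$. Let $W_{H+1}(\cdot\mid\ell)$ be uniform on $\operatorname{sign}(\ell)\{1,\dots,E\}$, and let $W$ be proportional to $\sum_{h=0}^{H+1}\omega^hW_h$. Since $\omega^{H+1}\le d^{-C}$, (a) holds.

Let $\ell>0$ and $e\ge U^2$. There are $(1+o(1))U/\ell$ integers $\mu$ with $0\le e-\mu\ell<U$. Each of them equals $(1+o(1))e/\ell$ and lies in $[e/U,e]$.

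If $U^{H+3}\le e\le U^{H+2+L}$, these integers all lie in $I_0$. Then $W_0(e\mid\ell)=(1+o(1))/(eL\ln U)$, uniformly in $e$ and $\ell$. These values sum to $1-1/L+o(1)$, and level $0$ has weight $1-o(1)$. This gives (b), with $w(e)$ proportional to $1/e$ on this range.

If $h<H$ and $W_h(e\mid\ell)>0$, then $U^{H+2-h}\le e\le U^{H+3+L+h}$, so $[e/U,e]\subset I_{h+1}$. Hence $W_{h+1}(e\mid\ell')\ge1/\poly(n)$ for every $\ell'>0$. The last bound also holds for $h=H$, and $W_{H+1}$ is the same for all positive inputs. Summing over levels gives $W(e\mid\ell)\le\poly(n)\,\omega^{-1}W(e\mid\ell')$, which implies (c).\qed
\end{proof}

Let $\epsilon=\theta^2/8$. We fix the remaining parameters in the following order.
\begin{enumerate}
\item Apply Lemma~\ref{lem:mask} with $(\epsilon,c/8)$. Call the channel $W^0$ and its range $E_0$.
\item Choose a constant $b\ge2$ such that $M=B^{b-1}\ge4E_0$.
\item Apply Lemma~\ref{lem:mask} with $(\epsilon/b,c/(8b))$. Call the channel $W^1=\dots=W^b$ and its range $E$.
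\item Choose $\delta$ with $\delta\cdot3E(5R)^b\le1/(n^3M)$.
\end{enumerate}

\subsection{The Two Components}
For $t\in\R^b$, define
\[
\ell_0(t)=2k+1-2\sum_{l=1}^bt_l,\qquad\ell_l(t)=2k+1+2t_l\quad(1\le l\le b),
\]
and $\hs(t)=\sum_{l=1}^{b-1}B^{l-1}t_l$. Let $S$ be the set of $i\in\Z^b$ at which $\ell_0,\dots,\ell_b$ are all positive. It lies in $[-k,bk]^b$. For $i\in\Z^b$ with $\|i\|_\infty\le R$, each $\ell_l(i)$ is odd and at most $n^3$ in absolute value.

Every state below has $z=i+\delta(e_1,\dots,e_b)$, with integer coordinates satisfying $\|i\|_\infty\le R$ and $\delta|e_l|\le1/(n^3M)$. In particular $g(z)=(1+o(1))g(i)$. Let $e_0$ be the representative of $\hs(i)+u\bmod M$ in $(-M/2,M/2]$. We identify the state $(u,z)$ with $(i,e)$, where $e=(e_0,\dots,e_b)$. The state is
\begin{itemize}
\item \emph{negative} if $i\in S$, all $e_l>0$, and $e_0\le E_0$;
\item \emph{positive} if $i\notin S$, or $e_l<0$ for some $l\ge1$, or $-E_0\le e_0<0$.
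\end{itemize}
All states that occur will be of one of these two kinds.

\subsubsection{The coupled component.}
For $0\le l\le b$, take independent masks $(\mu_l,r_l)$ and $(\mu_l',r_l')$ associated with $W^l$. Take independent uniform tags $u,u'$. Consider the points
\[
\big(i+\delta(e_l)_{l\ge1},\ j+\delta(e'_l)_{l\ge1}\big),\qquad i,j\in\Z^b,
\]
where $e_l=\mu_l\ell_l(j)+r_l$ and $e'_l=\mu'_l\ell_l(i)+r'_l$ for $l\ge1$, subject to
\begin{equation}\label{eq:cong}
\hs(i)+u\equiv\mu_0\ell_0(j)+r_0,\qquad\hs(j)+u'\equiv\mu_0'\ell_0(i)+r_0'\pmod M .
\end{equation}

These points form a fine coset. Indeed, every residue modulo $M$ equals $\hs(i')$ for some $i'$ with $\sum_li'_l=0$ and $\|i'\|_\infty\le bB$: take its base-$B$ digits and balance the sum with the last coordinate. Adding such a vector does not change $\ell_0$. So every point of $\Z^{2b}$ is within $bB$, in sup norm, of a solution of \eqref{eq:cong}, and also of a solution of the homogeneous system. Apply the latter fact to $4b^2B$ times each unit vector. We get $2b$ homogeneous solutions of length $O(B)$, which are independent by diagonal dominance. Finally, the map from $(i,j)$ to the displayed point is affine, with linear part within $o(1/R)$ of the identity. The truncation keeps exactly the points with $\|i\|_\infty,\|j\|_\infty\le R$.

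Reweight each choice of masks and tags by the total $g$-weight of its truncated coset, and then draw from the coset. There are $\poly(n)$ choices, so this takes polynomial time. The tags only shift the coset. By Lemma~\ref{lem:poisson} with $\tau=\sigma$, they remain within $O(2^{-n})$ of uniform. The resulting law is therefore plantable.

In this law, the probability of the states $(i,e),(j,e')$ is proportional to $g(z)g(z')$ times the probability that the independent masks send $\ell_l(j)$ to $e_l$ and $\ell_l(i)$ to $e'_l$, for all $0\le l\le b$. By Lemma~\ref{lem:mask}(a), the law is within $O(d^{-C})$ of
\begin{equation}\label{eq:N}
N\big((i,e),(j,e')\big)\ \propto\ g(z)g(z')\prod_{l=0}^bW^l\big(e_l\mid\ell_l(j)\big)\,W^l\big(e'_l\mid\ell_l(i)\big),
\end{equation}
where $\|i\|_\infty,\|j\|_\infty\le R$. We take \eqref{eq:N} as the definition of $N$.

The channels preserve signs. So under $N$, both states are negative if $i,j\in S$, and both are positive otherwise. Up to a density $1+o(1)$, the vectors $i$ and $j$ are independent with weights $g$. Hence
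\begin{equation}\label{eq:tail}
N(i\notin S\text{ or }j\notin S)\le\poly(n)\,e^{-\Omega(k^2/\sigma^2)}\le e^{-n^a}.
\end{equation}

\subsubsection{The independent component.}
Choose a uniform tag $u$. Choose $i$ and $e_1,\dots,e_b$ uniformly subject to $\|i\|_\infty\le R$ and $0<|e_l|\le E$. If this state is not positive, replace $e_1$ by $-1$. Let $z_0$ be its hidden vector. Keep the tag and draw from the fine coset
\[
\big\{z_0+i'+2E\delta\pk(i')\,(1,-1,0,\dots,0):i'\in\Z^b\big\}.
\]
This defines $D$, and $D^{\otimes2}$ is plantable. The points kept by the truncation have $\|i'\|_\infty\le2R$. If $i'\neq0$, then $\pk(i')\ne0$, so the new value of $e_1$ or of $e_2$ is negative. Thus $D$ produces only positive states. Moreover,
\begin{equation}\label{eq:dom}
D(i,e)\ge g(i)/\poly(n)\quad\text{for every positive state that occurs under }N .
\end{equation}

We take $\alpha=1/2$. By \eqref{eq:tail}, $y=\tilde y$ except with probability $e^{-n^a}$. This proves items 1 and 4 of the theorem.

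\subsection{Dependence between the Views}
\subsubsection{The negative class.}
Here the hints are independent of each other and of the states. The states have the law \eqref{eq:N} conditioned on $i,j\in S$. Replace $g(z)g(z')$ by $g(i)g(j)$, which changes this law by a factor $1+o(1)$. The pairs $(i,e')$ and $(j,e)$ are then independent. By Lemma~\ref{lem:mask}(b) and (c), for a fixed probability $w$,
\[
\Pr(e'\mid i)\ge(1-2\epsilon)\,w(e'),\qquad\Pr(e'\mid i)\ge d^{-c/4}\Pr(e'),
\]
and likewise for $(j,e)$. By Lemma~\ref{lem:mc}(b) and (c), the views $(i,e)$ and $(e',j)$ have maximal correlation at most $\sqrt{2\epsilon}=\theta/2$. Their joint law dominates $(1-2\epsilon)^2\ge1-\theta/2$ times a product probability. It also dominates $d^{-c/2}$ times the product of its marginals. Undoing the replacement with Lemma~\ref{lem:mc}(a) gives items 2 and 3 for this class.

\subsubsection{The positive class.}
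Let $N_1$ be the restriction of $\tilde N$ to $\{j\notin S\}$, and $N_2$ its restriction to $\{j\in S,\ i\notin S\}$. Up to a normalizing constant $1+o(1)$,
\[
P_+=\tilde D\otimes\tilde D+N_1+N_2 .
\]
So $P_+$ dominates $1-o(1)$ times a product probability. Each marginal of $N$ is $O(g(i))$ at the state $(i,e)$. By \eqref{eq:dom}, $P_+^v\le\poly(n)\tilde D$. This gives weak dependence with parameter $1/\poly(n)\ge d^{-c}$.

By \eqref{eq:N} and \eqref{eq:tail}, the first marginal of $N_1$ is $O(e^{-n^a}g(i))$ at the state $(i,e)$. It is therefore at most $o(1)\tilde D$. The same holds for the second marginal of $N_2$. Let $f$ and $f'$ be functions of the two views, with mean $0$ and variance $1$ under $P_+$. By Cauchy--Schwarz,
\[
\Big|\int ff'\,dN_1\Big|\le\Big(o(1)\int f^2\,d\tilde D\Big)^{1/2}\Big(\int f'^2\,dN_1\Big)^{1/2}=o(1),
\]
and similarly for $N_2$. Also $|\int f\,d\tilde D|=|\int f\,d(N_1+N_2)|=o(1)$, by Cauchy--Schwarz and \eqref{eq:tail}, and likewise for $f'$. These bounds are uniform in $f$ and $f'$. Hence $\mc(P_+)=o(1)$.

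\subsection{The Label Is a Halfspace}
For one view, let $t=Xs$, so that $\|t-z\|_\infty\le\delta/n$. Consider the $J=2b+2$ functions
\[
\ell_0(t),\dots,\ell_b(t),\qquad\sin(2\pi t_1),\dots,\sin(2\pi t_b),\qquad\sin\frac{2\pi(\hs(t)+u)}M .
\]
For $l\ge1$ and $e_l\ne0$, the value $\sin(2\pi t_l)$ has the sign of $e_l$ and modulus at least $\delta$. Since $\hs(t)=\hs(i)+o(1)$, the last function has the sign of $e_0$ and modulus at least $1/M\ge\delta$ whenever $0<|e_0|\le E_0$.

If $i\in S$, the arguments of the sines are $O(k)$. Replace the sine by its Taylor polynomial of degree $O(k)$, accurate to $\delta/2$ on this range. We obtain polynomials $f_1,\dots,f_J$ in $(t,u/M)$ with two properties.
\begin{itemize}
\item At a negative state, all $f_l$ lie in $[\delta/2,n^3]$.
\item At a positive state, some $f_l$ lies in $[-n^3,-\delta/2]$. If $i\notin S$, it is one of the linear functions.
\end{itemize}

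We combine these tests by the rational approximation method of \cite{BRS95}. Let $\Phi(x)=\prod_h(x+2^h)^{2J}$, over the $O(\ln n)$ integers $h$ with $\delta/2\le2^h\le2n^3$. Put
\[
\psi(x)=\frac{\Phi(-x)}{\Phi(x)+\Phi(-x)} .
\]
For every real $x$, the denominator is at least $\Phi(0)>0$ and $\psi(x)\in[0,1]$. For $x\in[\delta/2,n^3]$, some $2^h$ lies in $[x,2x]$, so $\Phi(-x)\le9^{-J}\Phi(x)$. Thus $\sum_l\psi(f_l)\le1/9$ at negative states, and $\sum_l\psi(f_l)\ge8/9$ at positive states. The polynomial
\[
F=\Big(\sum_{l=1}^J\psi(f_l)-\frac12\Big)\prod_{l=1}^J\big(\Phi(f_l)+\Phi(-f_l)\big)
\]
therefore satisfies $yF\ge\Phi(0)^J/3\ge e^{-O(\ln^2n)}$.

As a polynomial in $u/M$ and the entries of $X$, it has degree $O(k\ln n)$. The number of monomials, the norm of the coefficient vector and the norm of the feature vector are all $e^{O(k\ln^2n)}=d^{o(1)}$. So the features fit in dimension $d$, and \eqref{eq:margin} gives a margin of $d^{-o(1)}$.

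\subsection{Hardness}
The learner uses $\poly(\log d)=\poly(n)$ target labels. By \eqref{eq:tail}, they all equal $\tilde y$ with probability $1-o(1)$. Lemma~\ref{lem:ind} thus applies, with $T=d^{C-1}$ and $\epsilon_n=1/n$.

Let $\pi_\pm(\xi)$ be the probability of the hints $\xi$ given $\tilde y=\pm1$. With probability $1-o(1)$,
\begin{align*}
\mathcal R_P(h)&\ge\frac12\sum_\xi\Big[\pi_-(\xi)\big(1-q_N(\xi)\big)+\pi_+(\xi)\,q_D(\xi)\Big]-o(1)\\
&\ge\frac12\sum_\xi\min\{\pi_-(\xi),\pi_+(\xi)\}-o(1)\\
&=\eta^2+\eta(1-\eta)-o(1)=\eta-o(1).
\end{align*}
This proves the theorem.\qed
\end{document}
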